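# THE PRICE OF GUARDRAILS IN ANYTIME EXPERT ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear-programming routers for mixture-of-experts (MoE) layers treat the compute budget as a continuous dial, while fixed guardrails give each token between $k_{\min}$ and $k_{\max}$ of the $E$ experts. We ask what it costs to turn this dial up without ever taking an expert away from a token. For frozen nonnegative scores with a known distribution, and exact load balance in expectation, we determine the worst-case loss factor in affinity up to $1+o(1)$ in every regime where it is large. Without guardrails there is no loss. With them, the factor is asymptotically the larger of two terms. The ceiling contributes $\ln M/\ln\ln M$, where $M$ is the smaller of $E/k_{\max}$ and the ratio of the largest budget to the smallest. The floor can contribute a polynomial term. If the dial starts at $k_{\min}$ and $k_{\max}\ge\sqrt{k_{\min}E}$, the factor is asymptotically $\frac12(E/k_{\min})^{1/2}$ for general scores and $\frac13(E/k_{\min})^{1/3}$ for softmax probabilities. Pooling the budget across layers changes the answer by at most a constant factor.

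## 1 INTRODUCTION AND CONTRIBUTION

Balanced MoE routing can be posed as an assignment problem (Lewis et al., 2021; Han & Zhong, 2025). The stochastic online linear programming (SOLP) framework of Anonymous (2026) replaces the fixed expert count by an average budget and per-token guardrails $[k_{\min},k_{\max}]$. One benefit is *compute elasticity*: the same checkpoint can be adapted to a new budget by refitting its dual prices.

Refitting treats each budget separately, so an expert selected at one budget may be dropped at a larger one. This matters if a layer starts work before it knows how much compute it will get. Such a layer needs a *nested* routing, in which extra budget only adds assignments. It can then stop at any budget with balanced experts, satisfied guardrails and no wasted expert evaluation.

Without guardrails, nesting is free, because each expert can accept tokens in decreasing order of score. A small example shows what guardrails change. Take SOLP's configuration of 32 experts and guardrails $[2,8]$, with 64 tokens. Four tokens have score 1 on the same eight experts, and all other scores are 0. At budget 2, these four tokens hold eight assignments in total. Raising the budget to 2.5 adds one slot per expert, so a nested routing scores at most 16. Solving afresh at budget 2.5 scores 32.

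We determine the worst case of this ratio, which we call the *price of nesting*.

- **One formula for all parameters** (Section 5): The price is $(1+o(1))\max\{\Phi,\Lambda\}$ as this maximum grows, and is bounded when the maximum is bounded. Here $\Phi$ is an explicit floor term and $\Lambda$ an explicit ceiling term.
- **The floor can cost a polynomial factor** (Section 3): Assignments made only to satisfy $k_{\min}$ occupy capacity that cannot be recovered. Normalizing the scores changes the worst-case exponent of $E/k_{\min}$ from $1/2$ to $1/3$.
- **The cost of the ceiling saturates** (Section 4): It is bounded in terms of $E/k_{\max}$, however wide the range of budgets.
- **Cross-layer pooling** (Section 5): With frozen scores in every layer, a shared budget has the same price up to a universal constant factor.

Three lines of earlier work are closest to ours.

**Elastic MoE models.** Matryoshka MoE (Wang et al., 2025) and elastic expert routing (Chai et al., 2026) train with a varying number of experts. The former explicitly seeks nested expert sets. We hold the scores fixed and ask how well nested sets can perform under balance and guardrails. The guardrail-free case is Expert Choice (Zhou et al., 2022), or its threshold form (Sun et al., 2026).

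**Incremental optimization.** Nested solutions achieve constant ratios for weighted matchings under a growing cardinality bound (Hassin & Rubinstein, 2002) and for broader classes of objectives (Bernstein et al., 2017). Bienkowski et al. (2026) obtain the ratio 1.373 for monotone submodular objectives. These results concern one growing constraint. Routing has $E$ growing equalities together with fixed two-sided token constraints, and admits no universal constant. From this literature we borrow the idea of combining optima at geometrically spaced sizes. Our analysis of a greedy solution by score levels follows Korte & Hausmann (1978).

**Unknown horizons.** Balseiro et al. (2022) allocate a fixed inventory when the horizon is known only within a factor $R$. They show that the loss is logarithmic in $R$, up to an iterated logarithm. A token's $k_{\max}$ slots resemble such an inventory. Our ceiling lower bound adapts this obstruction, which also appears in one-way trading (El-Yaniv et al., 2001). The new phenomena here are the floor term, the saturation at $E/k_{\max}$, and the way the two terms combine.

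## 2 Balanced Routing at a Variable Budget

**The routing LP.** An instance is a finite set of token types $t$, each with a positive probability and a score vector $c_t\in\mathbb R_{\ge0}^E$. Write $\mathbb E$ for the average over tokens. For a nonnegative matrix $x$, define its row sums, loads, mass and value by

$$|x_t|=\sum_e x_{te},\qquad \ell_e(x)=E\cdot\mathbb E\,x_{te},\qquad \|x\|=\mathbb E|x_t|=\frac1E\sum_e\ell_e(x),\qquad \langle c,x\rangle=\mathbb E[c_t\cdot x_t].$$

Fix integers $0\le k_{\min}\le k_{\max}\le E$. At budget $s$, the constraints of SOLP's `VarK-Layer` router give the feasible set and optimal value

$$\mathcal P_s=\{x:\ 0\le x\le1,\ \ k_{\min}\le|x_t|\le k_{\max}\ \forall t,\ \ \ell_e(x)=s\ \forall e\},\qquad V(s)=\max_{x\in\mathcal P_s}\langle c,x\rangle .$$

**Chains.** Let $a\in[k_{\min},k_{\max}]$, with $a>0$, be the smallest budget to be served. A *chain* is an entrywise nondecreasing family $x(s)\in\mathcal P_s$ for $s\in[a,k_{\max}]$. Its *factor* is the least $C$ such that $V(s)\le C\langle c,x(s)\rangle$ for all these $s$. Chains are exactly the mean behaviors of randomized nested routers that are balanced in expectation. One direction follows by averaging, and the other is the following proposition, proved in Appendix D.

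**Proposition 1 (Chains are routers).** *For every chain and token $t$ there are random nested expert sets $A_t(s)$ with $\Pr[e\in A_t(s)]=x_{te}(s)$ that always satisfy $k_{\min}\le|A_t(s)|\le k_{\max}$.*

Given the chain, a token's decision uses only its own type and private randomness, so the router is causal.

**The price of nesting.** Let $\Pi$ be the supremum, over instances, of the best factor of a chain. We consider two score classes, indexed by $\chi$. The class $\chi=0$ allows all nonnegative scores. The class $\chi=1$ requires each $c_t$ to be a probability vector.

## 3 The Floor, the Ceiling and a Taxonomy of Regimes

**The floor term.** Let $\eta=(a-k_{\min})/a$ be the *headroom* above the floor. Define $\Phi=1/\theta$, where

$$\theta=\inf\left\{\frac{\eta}{\varphi}+\frac{k_{\min}}{r}+\varphi+\chi\,\frac{r}{\varphi E}\ :\ 0<\varphi\le1,\ \ 0<r\le\min\{k_{\max},\varphi E\}\right\}.\tag{1}$$

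To interpret (1), suppose that a few tokens each want $r$ experts from a pool of $\varphi E$. A nested router has four sources of value: the initial headroom, those tokens' mandatory slots, new capacity in the pool, and the background value of normalized scores. These are the four terms, in order.

**The ceiling term.** Let $M=\min\{k_{\max}/a,\ E/k_{\max}\}$, and let $\Lambda=\Lambda(M)\ge1$ solve $\Lambda^\Lambda=M$. Thus $\Lambda\sim\ln M/\ln\ln M$ as $M\to\infty$.

Table 1: The price of nesting in four regimes, with $R=k_{\max}/k_{\min}$. The last three rows follow from Theorem 2 (see Appendix D).

| Regime | Nonnegative scores | Probability scores |
|---|---|---|
| $k_{\min}=0$, $k_{\max}=E$ | $1$ | $1$ |
| $a\ge2k_{\min}$, $M\to\infty$ | $\sim\ln M/\ln\ln M$ | $\sim\ln M/\ln\ln M$ |
| $a=k_{\min}$, $R\to\infty$, $E/(k_{\max}R^2)\to\infty$ | $\sim R$ | $\sim R$ |
| $a=k_{\min}$, $k_{\max}\ge\sqrt{k_{\min}E}$, $E/k_{\min}\to\infty$ | $\sim\frac12(E/k_{\min})^{1/2}$ | $\sim\frac13(E/k_{\min})^{1/3}$ |

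## 4 The Nested Routing Algorithm

Fix $0<\varepsilon\le1/100$ and put $K=\min\{k_{\max},E/4\}$, so that $k_{\max}\le4K$. The main case is $a<\varepsilon K$. There the chain has three ingredients.

**The opening.** At budget $a$, commit to a maximum-value matrix $z^0$ in

$$\mathcal I=\{z:\ 0\le z\le2\varepsilon,\ \ |z_t|\le2\varepsilon k_{\max},\ \ \ell_e(z)\le4\varepsilon a,\ \ \mathbb E\max\{k_{\min},|z_t|\}\le a\}.$$

**The ramp.** Build a matrix $G$ by visiting entries in decreasing order of score. Raise each entry as far as the constraints $G\le1$, $|G_t|\le k_{\max}$ and $\ell_e(G)\le\varepsilon a$ permit. For $0\le\mu\le\varepsilon^2a$, define $Z(\mu)$ column by column: take the entries of $\varepsilon G$ in the same order until the load reaches $\mu$ or the column is exhausted. The matrix $Z(\mu)$ is nondecreasing in $\mu$, and is added by budget $a+\mu$.

**The ladder.** For budgets from $2a$ onward, use the packing problem

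$$U(s)=\max\{\langle c,y\rangle:\ 0\le y\le1,\ \ |y_t|\le K,\ \ \ell_e(y)\le s\}.$$

Solve it at geometrically spaced budgets, and add a small multiple of each solution one step before it is needed. Skip the tokens and entries on which much older solutions have accumulated. This skipping makes the cost saturate at $E/k_{\max}$. Appendix B gives the parameters.

Finally, add filler assignments to restore the floor and exact balance (Appendix A), and mix in a simple chain for the budgets between the ramp and the ladder.

## 5 Theoretical Guarantees

**Theorem 2 (The price of nesting).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $E,k_{\min},k_{\max},a$ as in Section 2 and both score classes,*

$$(1-\varepsilon)\max\{\Phi,\Lambda\}-C_\varepsilon\ \le\ \Pi\ \le\ (1+\varepsilon)\max\{\Phi,\Lambda\}+C_\varepsilon .$$

*In particular, $\Pi=\Theta(\max\{\Phi,\Lambda\})$ with universal constants.*

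In `VarK-Global`, each of $L$ layers chooses a routing in its own $\mathcal P_{s_l}$, subject to $\frac1L\sum_l s_l=s$. With frozen scores in every layer and the average value as objective, define chains and the price $\Pi_L$ as before.

**Corollary 3 (Pooled budgets).** *There is a universal $C$ such that $\Pi\le\Pi_L\le C\,\Pi$ for every $L$. If $a=k_{\min}$, then $\Pi_L=\Pi$.*

**Discussion of the guarantees.** The two terms combine by a maximum because they use different resources. The opening and the ramp need the first increments of expert capacity, but only an $O(\varepsilon)$ share of any token's slots. The ladder needs most of those slots and none of the early capacity.

Formula (1) also suggests a remedy. Since $\theta\ge2\sqrt\eta$, the floor term is at most $1/(2\sqrt\eta)$. Starting the dial a constant fraction above $k_{\min}$ therefore removes the polynomial loss.

The upper bound is proved in Appendices A and B, the lower bounds in Appendix C, and the corollary in Appendix D.

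## 6 Conclusion

With fixed guardrails, a router that is re-solved for each budget can outperform every nested router by an unbounded factor, and Theorem 2 identifies that factor to first order. The result is a worst-case statement about affinity under exact expected balance. It does not address validation loss, tolerated overload, learning the score distribution, or the effect of routing on later layers' scores. At small parameter values the additive constant dominates, although the example in Section 1 already loses a factor of two with 32 experts.

## Reproducibility statement

The appendices contain complete proofs. Beyond elementary facts about linear programs, they use only Birkhoff's theorem that every doubly stochastic matrix is a convex combination of permutation matrices. There are no experiments.

## A Completing a Partial Routing

Throughout the appendices, $k=k_{\min}$. We assume $c\ne0$, since otherwise there is nothing to prove.

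**Lemma 4 (Completion).** *Suppose $a\le K$. Let $z^0\ge0$, let $z(s)\ge0$ be nondecreasing on $[a,K]$, and let $d_t$ be numbers such that:*

1. *$d_t\ge\max\{k,|z^0_t|\}$, $\ \mathbb E\,d_t=a$, and $\ell_e(z^0)\le a/2$;*
2. *$\ell_e(z(s))\le s-a$ and $\|z(K)\|\le(K-a)/2$;*
3. *$d_t+|z_t(K)|\le K$, and $z^0+z(K)\le1-2K/E$ entrywise.*

*Then there is a chain that satisfies, for $s\in[a,K]$,*

$$\langle c,x(s)\rangle\ \ge\ \langle c,z^0+z(s)\rangle+\chi\,\frac{a-\max_e\ell_e(z^0)}{E}.$$

*Proof.* Column $e$ of $z(s)$ traces a monotone curve starting at zero. Fill its jumps with segments and parametrize it by load. Let column $e$ of $\hat z(s)$ be the point on this curve with load $\min\{s-a,\ell_e(z(K))\}$. Then $\hat z$ is nondecreasing, $\hat z\ge z$, and $\hat z(K)=z(K)$. Define

$$f^0_{te}=\frac{(d_t-|z^0_t|)\,(a-\ell_e(z^0))}{E\,(a-\|z^0\|)},\qquad f_{te}(s)=\frac{(K-d_t-|z_t(K)|)\,\big(s-a-\ell_e(z(K))\big)_+}{E\,(K-a-\|z(K)\|)},$$

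with $f=0$ if $K=a$. Put $x(s)=z^0+f^0+\hat z(s)+f(s)$.

This family is nondecreasing, and all its loads equal $s$. Row $t$ sums to $d_t$ at $s=a$ and to $K$ at $s=K$, so the guardrails hold in between. Also $f^0_{te}\le2d_t/E$ and $f_{te}(s)\le2(K-d_t)/E$, so $x(s)\le1$ by condition 3.

For $s\in(K,k_{\max}]$, set $x(s)=x(K)+\frac{s-K}{E-K}(\mathbf 1-x(K))$. All row sums and loads of this matrix equal $s$.

Finally, if each $c_t$ sums to one, the formula for $f^0$ gives $\langle c,f^0\rangle\ge(a-\max_e\ell_e(z^0))/E$. ∎

## B The Upper Bound

Here $C_\varepsilon$ denotes constants depending only on $\varepsilon$. In Lemmas 5 and 6 we assume $a<\varepsilon K$.

### B.1 Budgets near the floor

**Lemma 5 (Opening and ramp).** *Let $\theta'=\min\{\theta,\varepsilon\}$. For $s=a+\mu$ with $0\le\mu\le\varepsilon^2a$,*

$$V(s)\ \le\ \frac{\langle c,z^0\rangle}{\varepsilon}+\frac{(1+2\varepsilon)\langle c,z^0+Z(\mu)\rangle+\chi a/E}{\theta'} .$$

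*Proof.* **Step 1: split the optimum.** Let $x\in\mathcal P_s$ be optimal. If $\mu=0$, then $\varepsilon x\in\mathcal I$ and we are done. Otherwise, let $y_t$ be the multiple of $x_t$ with row sum $(|x_t|-k)\mu/(s-k)$. Then

$$0\le y\le x,\qquad\|y\|=\mu,\qquad\ell_e(y)\le(1+\varepsilon)a.$$

The remainder $x-y$ has mass $a$ and row sums at least $k$, so $\varepsilon(x-y)\in\mathcal I$. Hence $\langle c,x-y\rangle\le\langle c,z^0\rangle/\varepsilon$. It remains to bound $\langle c,y\rangle$.

**Step 2: build a candidate opening.** Let $u$ keep the highest-scoring $k$ units of each row of $\varepsilon y$. Let $w$ keep the highest-scoring mass $\eta a$ of the whole matrix $\varepsilon y$. In both cases, keep everything if less is available. Since $\max\{k,|u_t|+|w_t|\}\le k+|w_t|$ and $k+\eta a=a$, we have $u+w\in\mathcal I$. Therefore $\langle c,u+w\rangle\le\langle c,z^0\rangle$.

**Step 3: fix a score level.** For $h\ge0$, a superscript $h$ restricts a matrix to the entries with $c_{te}>h$. Thus $\langle c,y\rangle=\int_0^\infty\|y^h\|\,dh$. Define

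$$S=\{e:\ \varepsilon\ell_e(G^h)\ge\mu\},\quad n=|S|,\quad g_t=\sum_{e\notin S}G^h_{te},\quad v_t=(|y^h_t|-g_t)_+,\quad v=\mathbb E\,v_t .$$

We claim that $v_t\le\max\{\sum_{e\in S}y_{te},\ \sum_{e\in S}G_{te}\}$.

If $|G^h_t|=k_{\max}$, this follows from $|y_t^h|\le k_{\max}$. Otherwise, consider any $e\notin S$ with $c_{te}>h$. When the greedy procedure finished with $(t,e)$, it had visited only entries with scores above $h$. Row $t$ was therefore not full. Neither was column $e$, because $\ell_e(G^h)<\mu/\varepsilon\le\varepsilon a$. So $G_{te}=1\ge y_{te}$, and the claim follows.

Consequently,

$$v_t\le\min\{n,|y_t|\},\qquad v\le\min\{\mu,\ (1+2\varepsilon)na/E\},\qquad\|y^h\|\le v+\mathbb E\,g_t.\tag{2}$$

Each of $w$, $u$ and $Z(\mu)$ takes the highest scores first. Hence $Q(h):=\|w^h\|+\|u^h\|+\|Z(\mu)^h\|$ satisfies

$$Q(h)\ \ge\ \min\{\eta a,\varepsilon v\}+\mathbb E\min\{k,\varepsilon v_t\}+\frac{n\mu}{E}+\varepsilon\,\mathbb E\,g_t.\tag{3}$$

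**Step 4: compare with (1).** We use the inequality $\sum_i\min\{A_i,\varepsilon\}\ge\min\{\sum_iA_i,\varepsilon\}$, valid for $A_i\ge0$.

Suppose $\chi=0$. If $n\ge1$, put $\varphi=n/E$ and $r=\min\{n,k_{\max}\}$, which is a feasible pair in (1). By (2),

$$(1+2\varepsilon)\eta a\ge\frac\eta\varphi\,v,\qquad k\ge\frac kr\,v_t,\qquad\frac{n\mu}E\ge\varphi v .$$

So (3) gives $(1+2\varepsilon)Q(h)\ge\theta'(v+\mathbb E\,g_t)\ge\theta'\|y^h\|$. The same holds if $n=0$, since then $v=0$.

Suppose $\chi=1$. Now put $\varphi=\mu/a$ and $r_t=|y_t|$, ignoring tokens with $r_t=0$. By (2),

$$\eta a\ge\frac\eta\varphi\,v,\qquad k\ge\frac k{r_t}\,v_t,\qquad(1+2\varepsilon)\frac{n\mu}E\ge\varphi v .$$

For each token, $\eta/\varphi+k/r_t+\varphi+r_t/(\varphi E)\ge\min\{\theta,1\}$. Indeed, either $(\varphi,r_t)$ is feasible in (1), or the last term exceeds one. So (3) gives

$$(1+2\varepsilon)Q(h)+\frac{\mathbb E[r_t\,|y_t^h|]}{\varphi E}\ \ge\ \theta'\|y^h\|.$$

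The added term integrates over $h$ to $\mathbb E[r_t\,(c_t\cdot y_t)]/(\varphi E)$. Since $c_t\cdot y_t\le1$, this is at most $\mu/(\varphi E)=a/E$.

In both cases, integration yields $\theta'\langle c,y\rangle\le(1+2\varepsilon)\langle c,u+w+Z(\mu)\rangle+\chi a/E$. Steps 1 and 2 complete the proof. ∎

### B.2 Large budgets

**Lemma 6 (Ladder).** *Let $M'=\min\{K/a,E/K\}$. There is a nondecreasing family $Y(s)\ge0$ on $[a,K]$, zero for $s<2a$, with entries at most $1$, row sums at most $K$ and loads at most $s/4$. It satisfies $U(s)\le D\langle c,Y(s)\rangle$ on $[2a,K]$, where $D\le(1+O(\varepsilon))\Lambda(M')+C_\varepsilon$.*

*Proof.* **Construction.** Set

$$m=\max\Big\{2,\frac{\Lambda(M')}8\Big\},\qquad N=\Big\lceil\frac{\ln M'}{\ln m}\Big\rceil,\qquad\frac1\rho=\max\Big\{8m,\ \frac2\varepsilon,\ \frac{N+1+\ln(1/\varepsilon)}{1-\varepsilon}\Big\}.$$

Since $N/\Lambda(M')\to1$ as $M'\to\infty$, the number $D=1/((1-2\varepsilon)\rho)$ satisfies the stated bound.

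Let $s_j=2am^j$, and let $J\ge1$ be least with $s_J\ge K$. For $1\le j\le J$, let $y^j$ attain $U_j:=U(s_j)>0$. Put $U_0=0$ and $\alpha_j=\rho(1-U_{j-1}/U_j)$.

For each $j$, let $q<j$ be the largest index with $U_q\le\varepsilon U_j$. Let $p=\max\{0,q-N\}$ and $o^j=\sum_{1\le i\le p}\alpha_iy^i$. Obtain $\tilde y^j$ from $y^j$ by zeroing every row with $|o^j_t|>\varepsilon K$ and every entry with $o^j_{te}>\varepsilon$. Define

$$Y(s)=\sum_{1\le j\le J:\ s_{j-1}\le s}\alpha_j\tilde y^j .$$

**Feasibility.** We have $U_{q+1}>\varepsilon U_j$, and $1-U_{i-1}/U_i\le\ln(U_i/U_{i-1})$ for $i\ge2$. Hence

$$\sum_{p<i\le j}\alpha_i\ \le\ \rho\big(N+1+\ln(1/\varepsilon)\big)\ \le\ 1-\varepsilon .$$

Given a row, take the last $j$ that contributes to it. The indices up to $p$ contribute at most $\varepsilon K$, and the others at most $(1-\varepsilon)K$. The same argument bounds each entry by one. If $j$ is the last index present at budget $s$, every load is at most $\rho\sum_{i\le j}s_i\le2\rho ms_{j-1}\le s/4$.

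**Value.** We show that $\langle c,\tilde y^j\rangle\ge(1-2\varepsilon)U_j$. Nothing is removed if $p=0$, so assume $p\ge1$. Then $J>N$, so $K/a>m^N\ge M'$, which forces $M'=E/K$.

Since $\|o^j\|\le2\rho s_p$, the removed rows have probability at most $2\rho s_p/(\varepsilon K)\le s_p/K$. The restriction of $y^j$ to these rows thus has loads at most $Es_p/K\le m^Ns_p=s_q$. Its value is therefore at most $U_q\le\varepsilon U_j$.

On the removed entries, $y^j\le o^j/\varepsilon$. Their value is at most $\langle c,o^j\rangle/\varepsilon=\rho U_p/\varepsilon\le\rho U_j\le\varepsilon U_j$.

Finally, let $j$ be the last index present at a budget $s\in[2a,K]$, so that $s\le s_j$. Telescoping gives

$$\langle c,Y(s)\rangle\ge(1-2\varepsilon)\sum_{i\le j}\alpha_iU_i=(1-2\varepsilon)\rho U_j\ge U(s)/D.\qquad∎$$

### B.3 Proof of the upper bound in Theorem 2

**Easy cases.** If $a>E/4$, the chain with all entries equal to $s/E$ has factor at most 4. If $\varepsilon K\le a\le K$, let $x^*$ have the largest value in $\bigcup_{s\ge a}\mathcal P_s$. Apply Lemma 4 with $z^0=ax^*/(2k_{\max})$, $z=0$ and $d_t=a$. The factor is at most $2k_{\max}/a\le8/\varepsilon$.

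**The main chain.** Now let $a<\varepsilon K$. Put $\beta=1-2K/E-13\varepsilon\ge1/3$. Take the opening $z^0$ and

$$z(s)=Z(\min\{s-a,\varepsilon^2a\})+\beta Y(s).$$

Let $d_t$ equal $\max\{k,|z^0_t|\}$ plus the constant that makes its mean $a$. This constant lies in $[0,a-k]$, so $d_t\le a+2\varepsilon k_{\max}\le9\varepsilon K$. We check the conditions of Lemma 4.

1. The first holds because $z^0\in\mathcal I$.
2. For $s<2a$, the loads of $z(s)$ are at most $s-a$. For $s\ge2a$, they are at most $\varepsilon^2a+s/4\le s-a$. At $s=K$, this bound is also at most $(K-a)/2$.
3. We have $d_t+|z_t(K)|\le(9\varepsilon+4\varepsilon+\beta)K\le K$. The entries of $z^0+z(K)$ are at most $3\varepsilon+\beta\le1-2K/E$.

The resulting chain has value at least $\langle c,z^0+z(s)\rangle+\chi(1-4\varepsilon)a/E$ for $s\le K$. By Lemma 5, its factor on $[a,a+\varepsilon^2a]$ is at most

$$\frac1\varepsilon+\frac{\max\{\Phi,1/\varepsilon\}}{1-4\varepsilon}.$$

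Scaling an optimum by $K/k_{\max}$ shows that $V(s)\le(k_{\max}/K)\,U(\min\{s,K\})$. By Lemma 6 and monotonicity, the factor on $[2a,k_{\max}]$ is at most $k_{\max}D/(K\beta)$. If $M\ge1/\varepsilon$, then $K=k_{\max}$, $M'=M$ and $\beta\ge1-15\varepsilon$, so this is at most $(1+O(\varepsilon))\Lambda+C_\varepsilon$. Otherwise $M'\le1/\varepsilon$, and it is at most $C_\varepsilon$.

On the union of these two ranges, the chain therefore has factor $C_1\le(1+O(\varepsilon))\max\{\Phi,\Lambda\}+C_\varepsilon$.

**The remaining budgets.** Let $x^*$ have the largest value in $\bigcup_{a\le s\le2a}\mathcal P_s$. Apply Lemma 4 with $z^0=0$, $d_t=a$ and $z(s)=\frac{\varepsilon^2}2x^*\cdot\mathbf 1[s\ge a+\varepsilon^2a]$. This second chain has factor at most $C_2=2/\varepsilon^2$ on $[a+\varepsilon^2a,2a]$.

The convex combination of the two chains with weights proportional to $C_1$ and $C_2$ is a chain with factor at most $C_1+C_2$. Rescaling $\varepsilon$ completes the proof. ∎

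## C The Lower Bounds

**Proposition 7 (Floor).** *For both score classes, $\Pi\ge\Phi-O(1)$.*

*Proof.* We may assume $\theta\le1/100$. Since $\theta\ge2\sqrt\eta$, we have $k\ge a/2>0$, and hence $k\ge1$.

Choose $(\varphi,r)$ in (1) with objective at most $\theta(1+\theta)$. Then $\varphi E\ge r\ge1/(2\theta)$. Round $r$ down and $\varphi E$ up to integers. The pair remains feasible, and its objective $\vartheta$ satisfies $\vartheta\le\theta(1+\theta)/(1-2\theta)\le1/8$. In particular, $\varphi\le1/8$ and $E\ge k_{\max}\ge r\ge8k\ge4a$.

**Instance.** Designate a pool of $\varphi E$ experts. A token is *active* with probability $\delta=\varphi a/r\le1/32$. An active token has score $1/r$ on a uniformly random $r$-subset of the pool and zero elsewhere. The other tokens are *idle*, with score $\chi/E$ everywhere.

**Optimum.** Let $s=(1+\varphi)a$. Give each active token its $r$ experts, which places load $a$ on each pool expert. Spread every expert's remaining load evenly over the idle tokens. Their row sums are $a/(1-\delta)\in[k,k_{\max}]$, and their entries are at most $s/(E(1-\delta))\le1$. Thus $V(s)\ge\delta$.

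**Any chain.** At budget $a$, the idle tokens hold mass at least $(1-\delta)k$. The active tokens therefore hold at most $\eta a+\delta k$. Between budgets $a$ and $s$, the pool gains mass exactly $\varphi(s-a)=\varphi^2a$. The idle tokens contribute value at most $\chi s/E$. Hence

$$\frac{\langle c,x(s)\rangle}{V(s)}\ \le\ \frac{\eta a+\delta k+\varphi^2a}{r\delta}+\frac{\chi s}{E\delta}\ =\ \frac\eta\varphi+\frac kr+\varphi+\chi(1+\varphi)\frac r{\varphi E}\ \le\ (1+\vartheta)\vartheta .$$

The right side is at most $\theta(1+O(\theta))$, which proves the claim. ∎

**Proposition 8 (Ceiling).** *Let $m\ge1$ and $g\ge2$ be integers with $4(mg^2)^m\le M$. For both score classes, $\Pi\ge m/(1+5/g)$.*

*Proof.* **Instance.** Write $\kappa=k_{\max}$ and $b=mg^2$. For $j=1,\dots,m$, level $j$ consists of $n_j=b^{m+1-j}$ blocks of $\kappa$ experts. All blocks can be chosen disjoint, because $\kappa\sum_jn_j\le2\kappa b^m\le E/2$.

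A token is active with probability $\delta=b\kappa/(2E)\le1/8$. An active token picks one uniformly random block per level. It has score $\sigma_j=g^j/(\kappa\sum_{i=1}^mg^i)$ on each expert of its level-$j$ block, and zero outside its blocks. Idle tokens have score $1/E$ everywhere. All score vectors are probability vectors.

**Optimum.** Let $s_j=\delta E/n_j=\kappa b^{j-m}/2$, which lies in $[2a,\kappa/2]$. Send each active token to its level-$j$ block. This puts load exactly $s_j$ on every expert of that level. Fill all other experts evenly with idle tokens. Their row sums lie in $[3s_j/4,\,8s_j/7]\subseteq[a,\kappa]$, and their entries are at most one. Hence $V(s_j)\ge\delta\kappa\sigma_j$.

**Any chain.** Let $\delta\kappa p_i$ be the mass that active tokens place on level $i$ at budget $s_m$. The ceiling gives $\sum_ip_i\le1$.

At budget $s_j$, their mass on level $i$ is at most $\delta\kappa p_i$ by nesting. It is also at most $n_i\kappa s_j/E=\delta\kappa b^{j-i}$ by balance. The idle tokens contribute value at most $s_j/E=\delta/n_j$. This is at most $(2/b)\,\delta\kappa\sigma_j$, because $\kappa\sigma_j\ge g^{j-m}/2\ge b/(2n_j)$. A chain with factor $C$ therefore satisfies

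$$\frac1C\ \le\ \sum_{i\le j}p_i\,g^{i-j}+\sum_{i>j}(g/b)^{i-j}+\frac2b\ \le\ \sum_{i\le j}p_i\,g^{i-j}+\frac3{mg}.$$

Summing over $j$ gives $m/C\le g/(g-1)+3/g\le1+5/g$. ∎

For fixed $g$ and all sufficiently large $\Lambda$, the choice $m=\lfloor(1-1/g)\Lambda\rfloor$ satisfies $4(mg^2)^m\le\Lambda^\Lambda$. Taking $g$ large gives $\Pi\ge(1-\varepsilon)\Lambda-C_\varepsilon$. Together with Proposition 7, this proves the lower bound in Theorem 2. Since $\Pi\ge1$ and $\Lambda\ge1$, the $\Theta$ statement follows.

Both constructions use finitely many budgets, each with a positive optimum. Mixing the score vectors with an arbitrarily small uniform component thus gives the same bounds for strictly positive softmax probabilities.

## D Remaining Proofs

**Proof of Proposition 1.** The path $x_t(s)$ is continuous, because the chain is monotone and its loads are continuous. Extend it by segments so that it runs from $\mathbf 0$ to $\mathbf 1$, and parametrize it by its row sum as $p(\nu)$, $\nu\in[0,E]$.

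The matrix $B_{je}=p_e(j)-p_e(j-1)$ is doubly stochastic. Use Birkhoff's theorem to draw a matching of slots to experts with these marginals. If expert $e$ receives slot $j$, draw its activation time in $(j-1,j]$ from the distribution $dp_e/B_{je}$. Expert $e$ is then active by time $\nu$ with probability $p_e(\nu)$, and the number of active experts is $\lfloor\nu\rfloor$ or $\lceil\nu\rceil$. Let $A_t(s)$ be the active set at time $\nu=|x_t(s)|$. The guardrails hold because they are integers. ∎

**Proof of Corollary 3.** For the lower bound, use $L$ copies of one instance. The pooled optimum is at least $V(s)$, and averaging a pooled chain over the layers gives a single-layer chain of the same value.

For the upper bound, each layer's value function $V_l$ is nonnegative, concave and piecewise linear on $[k,k_{\max}]$. Allocating budget to the linear pieces in decreasing order of slope gives optimal layer budgets $s_l(s)$ that are nondecreasing in $s$. If $a=k$, run each layer's chain at budget $s_l(s)$. This gives $\Pi_L\le\Pi$.

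In general, run layer $l$ at budget $(s_l(s)+s)/2$. These budgets are nondecreasing, have average $s$, and are at least $a'=(k+a)/2$. By concavity, each retains at least half of $V_l(s_l(s))$. Replacing $a$ by $a'$ reduces $\eta$ by at most a factor of two and at most doubles $M$. It therefore at most doubles both $\Phi$ and $\Lambda$. Theorem 2 finishes the proof. ∎

**The rows of Table 1.** In the first row, the LP separates by expert, and taking tokens in score order is optimal at every budget.

In the second row, $\eta\ge1/2$, so $\Phi\le1$.

In the third row, $\theta\ge1/R$. The choice $r=k_{\max}$, $\varphi=\sqrt{k_{\max}/E}$ gives $\theta\le1/R+2\sqrt{k_{\max}/E}=(1+o(1))/R$.

In the fourth row, the AM–GM inequality gives $\theta\ge2\sqrt{k/E}$ for $\chi=0$, with equality at $r=\varphi E=\sqrt{kE}$. For $\chi=1$ it gives $\theta\ge3(k/E)^{1/3}$, with equality at $\varphi=(k/E)^{1/3}$ and $r=k/\varphi\le\sqrt{kE}$.

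In the last two rows, $M\le R\le E/k$, so $\Lambda=o(\Phi)$. ∎
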